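# EFFICIENCY BOUNDS FOR KERNEL CONTROL CHARTS UNDER LOCAL ALTERNATIVES AND THE WORST-CASE LOSS OF THE MATCHED KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel control chart signals when a weighted sum of past data exceeds a constant. We ask how much any other stopping rule can gain over such charts. We work in the Gaussian limit model for mixing time series, where a non-negative Lipschitz drift of known shape starts at an unknown time after a burn-in and must be detected before a deadline. Rules are compared by the smallest amplitude they detect with prescribed error probabilities, each at most $1/4$. For every shape, no rule beats the best kernel chart by more than a factor $10$. The factor tends to $1$, uniformly in the shape, as the false alarm rate tends to $0$ at a fixed miss probability. The classical matched kernel has no such guarantee. For fixed horizon and error probabilities, its worst loss over normalized shapes with Lipschitz constant $L$ is $(\log L)^{1/4+o(1)}$. The efficient kernels are obtained by adding a narrow spike to the matched kernel.

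**Keywords:** Control chart, hypercontractivity, lower bound, matched filter, optimal kernel, scan statistic.

## Introduction

Moving averages are a standard device for monitoring industrial, financial and biological time series. One chooses a kernel, forms a weighted sum of the past observations, and signals when the sum crosses a fixed limit. Steland (2004) derived the Gaussian limit of such charts for strongly mixing errors and studied their response to a gradual change described by a *generic alternative* $m_0$. His results tell us how to calibrate a chart. They leave open how much is lost by using a single linear filter, and which kernel keeps the loss small.

Let us recall the classical answer. If the change-point is known, the Neyman–Pearson lemma prescribes weights proportional to $m_0$. Sliding these weights along the data gives the *matched kernel*, also called the finite moving average test or scan statistic. For a level shift, a suitable moving average is first-order optimal (Lai (1995)). For general profiles the matched kernel was derived within a class of window-limited CUSUM rules by Guépié, Fillatre and Nikiforov (2017); see also Sokolov, Spivak and Tartakovsky (2023). Steland (2005) optimizes the deterministic limit of the delay over kernels. Exactly optimal rules for detection before a deadline are given by Moustakides (2014) for one observation and by Tajer and Heydari (2026) for longer windows, where the boundary depends on the recent data.

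Scan statistics are known to be suboptimal in some fixed sample problems. Chan and Walther (2013) prove this for signals of unknown width. Arias-Castro et al. (2008) and Addario-Berry et al. (2010) study maximum tests and optimal tests for combinatorial classes of signals. We know of no earlier comparison of kernel charts with all stopping rules that is uniform in the shape. Nor do we know of a determination of the worst-case loss of an exactly calibrated scan when only the location is unknown.

This paper provides both. Fix a horizon $\zeta\ge3$, measured in units of the deadline, a false alarm probability $\alpha\le1/4$ and a miss probability $\delta\le1/4$. Let $\theta_{\rm opt}$, $\theta_{\rm ker}$ and $\theta_{\rm mat}$ be the smallest amplitudes detectable in the limit model of Section 1 by arbitrary rules, by kernel charts, and by the matched chart. For every non-negative Lipschitz shape with $m_0(0)=0$ and unit energy we prove

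$$1\le\frac{\theta_{\rm ker}}{\theta_{\rm opt}}\le\min\left\{10,\ 1+C\sqrt{\frac{\log(1/\delta)}{\log(\zeta/\alpha)}}\right\},\tag{1}$$

with an absolute constant $C$. Thus Steland's class of charts leaves little room for improvement, however complicated the alternative. The usual choice within the class leaves a great deal. For fixed $\zeta,\alpha,\delta$ we show that $\theta_{\rm mat}=O(\theta_{\rm opt}^2)$ uniformly in $m_0$, that the exponent $2$ cannot be lowered, and that

$$\sup_{{\rm Lip}(m_0)\le L}\frac{\theta_{\rm mat}}{\theta_{\rm opt}}=(\log L)^{1/4+o(1)},\qquad L\to\infty.\tag{2}$$

The example behind (2) is a sum of periodic pulse trains. The construction behind (1) adds a narrow spike to the kernel. The spike contributes almost pure noise, whose extremes make the chart signal with a hazard rate proportional to the current likelihood ratio. This rests on known ideas: a maximum perturbed by Gumbel noise behaves like a sum of exponentials (Yellott (1977)), a noisy threshold acts like a hazard rate (Plesser and Gerstner (2000)), and noise can help a suboptimal detector (Kay (2000)). Our point is that one deterministic non-negative kernel realizes this mechanism and is then nearly optimal.

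Section 1 defines the model and the criterion. Section 2 lists the assumptions and relates the time series to the limit model. Section 3 studies the maximum of the kernel-weighted process for the two constructions, and Section 4 deduces (1) and (2).

## 1. Model and detection procedures

Let $h\to\infty$ and $N=[\zeta h]$, where $\zeta\ge3$. We observe

$$Y_n=\sigma\theta h^{-1/2}m_0(n/h-\nu)+\epsilon_n,\qquad n=1,\dots,N.$$

Here $m_0$ vanishes on $(-\infty,0]$, $\sigma^2$ is the long-run variance of the errors, and $\theta>0$ is the amplitude. The change-point $\nu h$ is unknown, with $\nu\in[1,\zeta-1]$, and $\nu=\infty$ denotes the in-control model. We have inserted the factor $h^{-1/2}$ into Steland's alternative so that error probabilities have non-trivial limits.

A change must be signalled by time $(\nu+1)h$. The values of $m_0$ beyond $1$ are therefore irrelevant, and we set them to zero. The chart with kernel $K$ and limit $c>0$ stops at the first $n\le N$ with

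$$\frac1{\sigma\sqrt h}\sum_{i=1}^nK((n-i)/h)Y_i>c.\tag{3}$$

Up to scaling, this is the rule $S_N^*$ of Steland (2004).

In the *limit model* one observes

$$X(t)=\theta\int_0^tm_0(s-\nu)\,ds+B(t),\qquad0\le t\le\zeta,$$

where $B$ is Brownian motion. The law of $X$ is denoted by $P_\nu$. A *rule* is a possibly randomized stopping time $S$ with values in $[0,\zeta]\cup\{\infty\}$. Its error probabilities are

$${\rm size}(S)=P_\infty(S\le\zeta),\qquad{\rm miss}(S)=\sup_{1\le\nu\le\zeta-1}P_\nu(S>\nu+1).$$

The *kernel charts* are the rules

$$S(K,c)=\inf\{t\le\zeta:\mathbb M_K(t)>c\},\qquad\mathbb M_K(t)=\int_0^tK(t-s)\,dX(s),$$

with $\inf\emptyset=\infty$. The matched kernel is $K_0(z)=m_0(1-|z|)$.

Given $\alpha$ and $\delta$, let $\theta_{\rm opt}$ be the infimum of the amplitudes at which some rule has size at most $\alpha$ and miss probability at most $\delta$. Define $\theta_{\rm ker}$ in the same way for the rules $S(K,c)$ with $K$ satisfying (K) below, and $\theta_{\rm mat}$ for the rules $S(K_0,c)$. Rules, kernels and limits may depend on $m_0,\theta,\zeta,\alpha,\delta$.

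## 2. Assumptions

The following conditions are in force throughout.

**(E)** $\{\epsilon_n\}$ is strictly stationary and centered, with $E|\epsilon_1|^\gamma<\infty$ for some $\gamma>2$. Its strong mixing coefficients are $O(k^{-\beta})$ for some $\beta>\gamma/(\gamma-2)$, and $\sigma^2>0$.

**(K)** $K$ is symmetric, non-negative, bounded, integrable and Lipschitz continuous.

**(M)** On $[0,1]$ the function $m_0$ is non-negative and Lipschitz continuous, with $m_0(0)=0$ and $\int_0^1m_0^2=1$.

Condition (K) is Steland's, and his conditions (E1) and (E2) imply (E) when $\sigma^2>0$.

**Proposition 2.1.** *Fix $m_0$ and $\theta$.*

*(i) For fixed $K$ and $c>0$, the error probabilities of the chart (3) converge to those of $S(K,c)$.*

*(ii) Let the errors be i.i.d. normal. For any sequence of rules based on $Y_1,\dots,Y_N$ there is a sequence of rules in the limit model whose error probabilities differ from theirs by $o(1)$.*

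*Proof.* Put $X_h(t)=\sigma^{-1}h^{-1/2}\sum_{i\le ht}Y_i$. Under (E) Donsker's theorem holds (Herrndorf (1984)). Hence $X_h\Rightarrow X$, both in control and along any sequence $\nu_h\to\nu$. At $t=n/h$ the statistic (3) equals

$$K(0)X_h(t)+\int_0^tK'(t-s)X_h(s)\,ds,$$

and the same continuous map sends $X$ to $\mathbb M_K$. Under $P_\infty$ the distribution function of $\max_{[0,x]}\mathbb M_K$ is log-concave and positive on $(0,\infty)$, so it has no atom at $c$. The same is true under $P_\nu\ll P_\infty$. This proves (i), including uniformity in $\nu$.

For (ii), apply the given rule to the variables $\sigma\sqrt h\{X(n/h)-X((n-1)/h)\}$. Up to the deadline their means differ from those of the $Y_n$ by $O(h^{-3/2})$ each. The total variation distance is thus $O(1/h)$, uniformly in $\nu$. □

So our statements about charts hold asymptotically for all errors satisfying (E). The bounds for arbitrary rules apply to any procedure that must work for all such errors.

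We use two standard facts about a continuous centered Gaussian process with variances at most $v$ (Adler and Taylor (2007), Chapters 1 and 2). By *concentration*, each of the events $\pm(\sup-E\sup)\ge x$, $x>0$, has probability at most $e^{-x^2/(2v)}$. By *Dudley's bound*, $E\sup\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N$ is the covering number in the $L_2$ metric.

## 3. The maximum of the kernel-weighted process

Let $\psi(x)=\sqrt2\sin(\pi x)\mathbf 1(0\le x\le1)$, so that $\|\psi\|_2=1$ and $\|\psi'\|_2=\pi$. Define

$$\Lambda(t)=\exp\{\theta\,\mathbb M_{K_0}(t)-\theta^2/2\}.$$

Then $dP_\nu/dP_\infty=\Lambda(\nu+1)$, and $E_\infty\Lambda(t)\le1$ for all $t$.

### 3.1. Kernels with a spike

For $\lambda,c>0$ put

$$K_c(z)=\frac\theta cK_0(z)+\frac1{\sqrt w}\,\psi\Big(\frac{|z|}w\Big),\qquad w=\frac{e^{(\theta^2-c^2)/2}}{2\lambda}.\tag{4}$$

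This kernel satisfies (K). For large $c$ it is supported in $[-1,1]$.

**Theorem 3.1.** *Fix $m_0,\theta,\lambda$, an interval $[a,b]\subset[0,\zeta]$ and $\nu\in[1,\zeta-1]\cup\{\infty\}$. As $c\to\infty$,*

$$P_\nu\Big(\max_{[a,b]}\mathbb M_{K_c}\le c\Big)\to E_\nu\exp\Big(-\lambda\int_a^b\Lambda(t)\,dt\Big).$$

*Proof.* Let $W(t)=w^{-1/2}\int_0^t\psi((t-s)/w)\,dX(s)$. Divide $[a,b]$ into finitely many intervals $I_j$ and put $V_j^c=c(\max_{I_j}W-c)$.

Under $P_\infty$ the process $W(wt)$, $t\ge1$, is stationary and Gaussian, with a law that does not depend on $w$. Its covariance is $1-\pi^2t^2/2+o(t^2)$ at small lags $t$ and vanishes beyond lag $1$. By Leadbetter, Lindgren and Rootzén (1983, Th. 8.2.5), such a process stays below $u$ on an interval of length $T$ with probability tending to $e^{-\tau}$, if $T\to\infty$ and $Te^{-u^2/2}/2\to\tau$.

The maximum of $W$ over an interval of length $w$ is $O_P(1)$. We may therefore delete the first piece of length $w$ from each $I_j$, after which the maxima are independent. Taking $u=c+x/c$, we obtain $V^c\Rightarrow V$ under $P_\infty$, where the $V_j$ are independent and

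$$P(V_j\le x)=\exp\big(-\lambda|I_j|e^{-x-\theta^2/2}\big).$$

Next we show that this convergence is mixing in the sense of Rényi. For a step function $g$ let $F=\exp(\int g\,dX-\frac12\int g^2)$. Under $F\,dP_\infty$ the process $X$ acquires the drift $g$. This changes each $V_j^c$ by at most $c\sqrt w\|g\|_\infty$, which tends to $0$. Hence

$$E_\infty[F\varphi(V^c)]\to E_\infty F\cdot E\varphi(V)$$

for bounded Lipschitz $\varphi$. These variables $F$ span a dense subspace of $L_1(P_\infty)$, so the relation holds for every integrable function $F$ of $X$. Since $P_\nu\ll P_\infty$, it follows that $(X,V^c)\Rightarrow(X,V)$ under $P_\nu$, with $V$ independent of $X$.

The event in the theorem says that $c(W-c)\le-\theta\,\mathbb M_{K_0}$ on $[a,b]$. It lies between the events

$$\bigcap_j\Big\{V_j^c\le-\theta\max_{I_j}\mathbb M_{K_0}\Big\}\quad\text{and}\quad\bigcap_j\Big\{V_j^c\le-\theta\min_{I_j}\mathbb M_{K_0}\Big\}.$$

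Their probabilities converge to $E_\nu\exp(-\lambda\sum_j|I_j|\max_{I_j}\Lambda)$ and to the same expression with minima. Let the mesh tend to zero and use the continuity of $\Lambda$. □

### 3.2. An alternative that the matched process overlooks

Fix $0<\eta<1/6$. For a large integer $n$ let

$$k=[n^{2/3-\eta}],\qquad Q=n^8.$$

Let $\psi_n$ be the $1$-periodic function equal to $\sqrt n\,\psi(nx)$ on $[0,1]$, and define

$$f(s)=\sum_{j=1}^k\psi_n(Q^js)\quad(0\le s\le1),\qquad m_0=f/\|f\|_2.\tag{5}$$

This function satisfies (M). Over a period, $\int\psi_n^2=1$ and $\int\psi_n=\kappa/\sqrt n$, where $\kappa=2\sqrt2/\pi$.

Divide the circle $\mathbb R/\mathbb Z$ into the cells $C_i=[i/n,(i+1)/n)$, $i\in\mathbb Z/n\mathbb Z$, and put

$$D_{ji}=\{s\in[0,2]:Q^js\in C_i\cup C_{i+1}\}.$$

Membership in $D_{ji}$ depends on one digit of $s$ in base $n$, and different $j$ use different digits. Thus

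$$|D_{ji}|=4/n,\qquad|D_{ji}\cap D_{li'}|=8/n^2\quad(j\ne l).\tag{6}$$

If $\phi\in C_i$, the function $\psi_n(Q^js-\phi)$ on $[0,2]$ vanishes outside $D_{ji}$. Since $\psi_n^2\le2n$, we obtain for all phases $\phi,\phi'$

$$\int_0^2\psi_n(Q^js-\phi)\psi_n(Q^ls-\phi')\,ds\le16/n\qquad(j\ne l).\tag{7}$$

In particular, for large $n$,

$$k\le\|f\|_2^2\le2k,\qquad\int_0^1m_0\ge\kappa\sqrt{k/(2n)}.\tag{8}$$

A small shift in time can give the $k$ pulse trains almost any combination of phases. The maximum of the matched process therefore selects a noise peak for each train separately, and these peaks lie away from the true phases. The next theorem shows that the remaining effect of the drift is negligible too.

**Theorem 3.2.** *Let $m_0$ be given by (5) and put $T=\max_{[1,2]}\mathbb M_{K_0}$. As $n\to\infty$,*

$$P_1(T\ge c)\le P_\infty(T>c)+o(1),$$

*uniformly in $c\in\mathbb R$ and $0<\theta\le\sqrt k$.*

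*Proof.* For $t\in[1,2]$ and $\phi\in\mathbb R/\mathbb Z$ define

$$\xi_j(t,\phi)=\int_{t-1}^t\psi_n(Q^js-\phi)\,dB(s),\qquad\xi_j^*(t)=\max_\phi\xi_j(t,\phi),\qquad U(t)=\sum_{j=1}^k\xi_j(t,Q^jt).$$

Each $\xi_j(t,\phi)$ is standard normal, and in control $\|f\|_2\,\mathbb M_{K_0}=U$ on $[1,2]$.

*Step 1. An event of high probability.* The integral of $\psi_n^2(Q^js-\phi)$ over an interval of length $x\le1$ is at most $\min(2nx,\,x+1/Q)\le2\sqrt x$. Therefore

$$\|\xi_j(t,\phi)-\xi_j(t',\phi')\|_{L_2}\le2|t-t'|^{1/4}+\pi n|\phi-\phi'|.\tag{9}$$

Put $u=\sqrt{2(1-\eta)\log n}$. By (9) and Dudley's bound, the supremum of $\xi_j$ over $[1,2]\times C_i$ has mean $O(1)$. Concentration gives, for large $n$,

$$P\Big(\sup_{[1,2]\times C_i}\xi_j>u-1\Big)\le n^{-1+2\eta}.\tag{10}$$

Let $\Omega_n$ be the event that the following hold for all $j$.

- (a) $\xi_j\le u-1$ on $[1,2]\times(C_{-1}\cup C_0)$.
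- (b) $|\xi_j(t,\phi)-\xi_j(t',\phi')|\le1/n$ whenever $|t-t'|\le1/Q$ and $|\phi-\phi'|\le1/Q$.
- (c) $\xi_j^*\ge u+1$ on $[1,2]$.

By (10), (a) fails with probability at most $2kn^{-1+2\eta}=o(1)$.

For (b), take $O(Q^2)$ boxes of side $2/Q$ such that each pair of points in question lies in one box. By (9) and Dudley's bound, both the mean oscillation on a box and the standard deviations of the increments are $O(n^{-2})$. Hence (b) fails with probability $O(kQ^2e^{-c_1n^2})$ for some $c_1>0$.

For fixed $j$ and $t$, the $n$ variables $\xi_j(t,i/n)$ are independent. For large $n$ they all stay below $u+2$ with probability at most $\exp(-n^{\eta/2})$. A union bound over $j$ and over a time grid of mesh $1/Q$, together with (b), yields (c). Thus $P(\Omega_n)\to1$.

*Step 2. The phases are optimized separately.* Let $G=\{1+iQ^{-k-1}:0\le i<Q^{k+1}\}$ and $U^*=\max_GU$. Given $t\in[1,2]$ and $\phi_1,\dots,\phi_k\in[0,1)$, choose $d_1\in\{0,\dots,Q-1\}$ with $d_1\le Q(t-1)\le d_1+1$, and put $d_{j+1}=[Q\phi_j]$. The point $t'=1+\sum_{j=1}^{k+1}d_jQ^{-j}$ belongs to $G$. It is within $1/Q$ of $t$, and $Q^jt'$ is within $1/Q$ of $\phi_j$ modulo $1$. By (b), on $\Omega_n$,

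$$U^*\ge\max_{t\in[1,2]}\sum_j\xi_j^*(t)-k/n.\tag{11}$$

At a maximizer $\hat t\in G$ of $U$, the non-negative differences $\xi_j^*(\hat t)-\xi_j(\hat t,Q^j\hat t)$ thus sum to at most $1$. By (c),

$$\xi_j(\hat t,Q^j\hat t)\ge u\qquad\text{for all }j\text{, on }\Omega_n.\tag{12}$$

*Step 3. The effect of the drift.* For $\nu=1$ and $\theta\le\sqrt k\le\|f\|_2$ we have

$$\|f\|_2\,\mathbb M_{K_0}(t)\le U(t)+\sum_{j,l}\int_1^t\psi_n(Q^js-Q^jt)\psi_n(Q^ls)\,ds.$$

By (7) the terms with $j\ne l$ sum to at most $16k^2/n$. The $j$th diagonal term is at most $1$, and it vanishes unless $Q^jt\in C_{-1}\cup C_0$. By (a) and (c), its sum with $\xi_j(t,Q^jt)$ is at most $\xi_j^*(t)$ in either case. Now (11) gives

$$\|f\|_2T\le U^*+17k^2/n\qquad\text{on }\Omega_n.$$

In control we have $\|f\|_2T\ge U^*$. With $\Delta=18k^2/n$, it remains to prove

$$\sup_xP(\Omega_n,\ |U^*-x|<\Delta)\to0.\tag{13}$$

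*Step 4. Anti-concentration.* We integrate by parts along a vector field that raises only the high peaks. In $L_2[0,2]$ define

$$g_{jt}(s)=\psi_n(Q^js-Q^jt)\mathbf 1_{[t-1,t]}(s)\quad(t\in G),\qquad e_{ji}=\sqrt n\,\mathbf 1_{D_{ji}}.$$

On the finite-dimensional span of these functions, the relation $\langle Z,g\rangle=\int g\,dB$ defines a standard normal vector $Z$. Put

$$H_{ji}=\max\{\langle Z,g_{jt}\rangle:t\in G,\ Q^jt\in C_i\},\qquad V=\sum_{j,i}\chi(H_{ji})e_{ji},$$

where $\chi(y)=\min\{1,(y-u+1)_+\}$. Then $V$ is a bounded Lipschitz function of $Z$.

Almost everywhere $\nabla U^*=\sum_jg_{j\hat t}$. All the inner products $\langle g_{jt},e_{li}\rangle$ are non-negative, and $\langle g_{jt},e_{ji}\rangle=\kappa$ if $Q^jt\in C_i$. Hence, by (12),

$$\langle\nabla U^*,V\rangle\ge\kappa k\,\mathbf 1_{\Omega_n}.\tag{14}$$

Let $A_j=\#\{i:H_{ji}>u-1\}$ and $A=\sum_jA_j$. For fixed $j$, the product $\langle e_{ji},e_{ji'}\rangle$ is $4$ for $i=i'$, is $2$ for neighbouring cells, and is $0$ otherwise. For $j\ne l$, (6) gives $\langle e_{ji},e_{li'}\rangle=8/n$. Both $\chi(H_{ji})$ and the norm of its gradient are a.e. at most $\mathbf 1(H_{ji}>u-1)$. It follows that

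$$\|V\|^2+\|\nabla V\|_{HS}^2\le16(A+A^2/n),$$

where $HS$ denotes the Hilbert–Schmidt norm.

By (10), $EA_j\le n^{2\eta}$. The variables $H_{ji}$ and $H_{ji'}$ are independent unless $i'\in\{i-1,i,i+1\}$, so $EA_j^2\le3EA_j+(EA_j)^2\le4n^{4\eta}$. Consequently

$$EA\le kn^{2\eta},\qquad EA^2/n\le4k^2n^{4\eta-1}\le4kn^{2\eta}.$$

Put $J=\langle Z,V\rangle-{\rm div}\,V$. Gaussian integration by parts (Nualart (2006), Sec. 1.3) gives $E\langle\nabla F,V\rangle=E(FJ)$ for bounded Lipschitz $F$, as well as

$$EJ^2\le E\|V\|^2+E\|\nabla V\|_{HS}^2\le80kn^{2\eta}.$$

Take for $F$ the truncation of $U^*-x$ to $[-\Delta,\Delta]$. By (14),

$$\kappa k\,P(\Omega_n,\ |U^*-x|<\Delta)\le E\langle\nabla F,V\rangle\le\Delta\sqrt{80k}\,n^\eta.$$

The probability is therefore $O(k^{3/2}n^{\eta-1})=O(n^{-\eta/2})$, which proves (13). □

## 4. Sequential stopping rules

### 4.1. A bound for all rules

Put $R_\nu=\int_\nu^{\nu+1}\Lambda(t)\,dt$, a windowed statistic of Shiryaev–Roberts type. It depends only on the increments of $X$ on $[\nu-1,\nu+1]$, so its law under $P_\nu$ is the same for all $\nu\in[1,\zeta-1]$. We first show that no rule can perform well unless $R_\nu$ is large. Integrating a change of measure over the location is a familiar device, see Siegmund and Yakir (2000).

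**Lemma 4.1.** *Let $I\subset[1,\zeta-1]$ be an interval of positive length. Suppose that ${\rm size}(S)\le\alpha_1$ and $P_\nu(S>\nu+1)\le\delta_1$ for all $\nu\in I$. Then, for $x>0$,*

$$P_1(R_1\le x)\le\alpha_1+\delta_1+\alpha_1x/|I|.$$

*Proof.* Let $A_\nu=\{\nu<S\le\nu+1,\ R_\nu\le x\}$. Since $P_\nu(S\le\nu)=P_\infty(S\le\nu)\le\alpha_1$, we have

$$|I|\{P_1(R_1\le x)-\alpha_1-\delta_1\}\le\int_IP_\nu(A_\nu)\,d\nu=E_\infty\int_I\Lambda(\nu+1)\mathbf 1_{A_\nu}\,d\nu.$$

The inner integral vanishes if $S=\infty$. On $A_\nu$, the time $t=\nu+1$ satisfies $t\ge S$ and $\int_S^t\Lambda\le R_\nu\le x$. So for $S\le\zeta$ the inner integral is at most

$$\int_S^\zeta\Lambda(t)\,\mathbf 1\Big(\int_S^t\Lambda\le x\Big)dt\le x.$$

Its expectation is thus at most $\alpha_1x$. □

The next theorem replaces an arbitrary rule by a kernel chart, at the same amplitude and with the same deadline.

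**Theorem 4.1.** *Let $S$ and $I$ be as in Lemma 4.1, let $\alpha,\delta\in(0,1)$, and suppose that*

$$\alpha_1+\delta_1+\frac{\alpha_1\zeta}{\alpha|I|}<\delta.\tag{15}$$

*Take $\lambda=\alpha/\zeta$ in (4). For all large $c$, the chart $S(K_c,c)$ has size at most $\alpha$ and miss probability at most $\delta$.*

*Proof.* By Theorem 3.1 and Jensen's inequality, the size tends to

$$1-E_\infty\exp\Big(-\lambda\int_0^\zeta\Lambda\Big)\le1-e^{-\alpha}<\alpha.$$

A miss at $\nu$ implies $\max_{[\nu,\nu+1]}\mathbb M_{K_c}\le c$. Once $K_c$ is supported in $[-1,1]$, the $P_\nu$-probability of this event does not depend on $\nu$. By Theorem 3.1 it tends to

$$E_1e^{-\lambda R_1}=\int_0^\infty\lambda e^{-\lambda x}P_1(R_1\le x)\,dx\le\alpha_1+\delta_1+\frac{\alpha_1}{\lambda|I|}<\delta.\qquad\square$$

To compare rules at equal error probabilities, we trade amplitude for accuracy. Let $B'$ be an independent copy of $B$, let $0<r<1$ and $\bar r=\sqrt{1-r^2}$, and put $T_r\varphi(B)=E[\varphi(rB+\bar rB')\mid B]$. For $\varphi\ge0$ and $p=\bar r^2+r^2q$, the hypercontractive inequalities of Nelson (1973) and Borell (1982) state that

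$$\|T_r\varphi\|_q\le\|\varphi\|_p\quad(q>1),\qquad\|T_r\varphi\|_q\ge\|\varphi\|_p\quad(q<1).\tag{16}$$

**Lemma 4.2.** *Let $a>b>0$, $d>0$ and $r=(a-b)/(a+2d)$. Take miss probabilities over $\nu\in I$, for an interval $I\subset[1,\zeta-1]$. Suppose that at amplitude $\theta$ some rule has size at most $e^{-a^2/2}$ and miss probability at most $1-e^{-b^2/2}$. Then at amplitude $\theta/r$ some rule has size at most $e^{-(a+d)^2/2}$ and miss probability at most $e^{-d^2/2}$. The same holds with size and miss probability interchanged throughout.*

*Proof.* Put $y=b+rd=a-r(a+d)$ and $z=\exp\{-y^2/(2\bar r^2)\}$. Let $0\le\varphi\le1$.

Suppose that $E\varphi\le e^{-a^2/2}$. Take $p=\bar r^2a/y$ and $q=\bar r^2(a-y)/(r^2y)$. Both exceed $1$, because $y<(1-r)a$. Markov's inequality, (16) and $\varphi^p\le\varphi$ give

$$P(T_r\varphi\ge z)\le z^{-q}e^{-qa^2/(2p)}=e^{-(a-y)^2/(2r^2)}=e^{-(a+d)^2/2}.\tag{17}$$

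Suppose instead that $E\varphi\ge e^{-b^2/2}$. Take $p=\bar r^2b/y\in(0,1)$ and $q=\bar r^2(b-y)/(r^2y)<0$. Now $\varphi^p\ge\varphi$, and the second part of (16) gives

$$P(T_r\varphi\le z)\le z^{-q}e^{-qb^2/(2p)}=e^{-(y-b)^2/(2r^2)}=e^{-d^2/2}.\tag{18}$$

If $X$ has amplitude $\theta/r$, then $rX+\bar rB'$ has amplitude $\theta$. Let $g_t$ be the conditional probability, given $X$, that the original rule applied to this path stops by time $t$. The process $g_t$ is adapted, non-decreasing and right-continuous. Under $P_\infty$ and under each $P_\nu$ it has the form $T_r\varphi(B)$, where $E\varphi$ is the probability that the original rule stops by time $t$ at amplitude $\theta$.

Use the rule $\inf\{t:g_t\ge z\}$. Its size is bounded by (17) with $t=\zeta$, and its miss probability by (18) with $t=\nu+1$. For the interchanged statement use $\inf\{t:1-g_t\le z\}$ and apply (17) and (18) to $1-\varphi$. □

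**Theorem 4.2.** *Inequality (1) holds for all $\zeta\ge3$, all $\alpha,\delta\in(0,1/4]$ and all $m_0$ satisfying (M). It remains true if only the kernels (4) are admitted.*

*Proof.* The first inequality is trivial. Let $S$ have size at most $\alpha$ and miss probability at most $\delta$ at amplitude $\theta$.

Put $\omega=\min(\alpha,\delta)$ and $I=[1,\zeta-1]$. Apply Lemma 4.2, in the interchanged form if $\delta<\alpha$, with

$$a^2=2\log(1/\omega),\qquad b^2=2\log(4/3),\qquad d=2a.$$

Since $b<a/2$, we have $1/r<10$. At amplitude $\theta/r$ we obtain a rule with both error probabilities at most $\omega^4$. As $\zeta/|I|\le3$, the left side of (15) is at most $2\omega^4+3\omega^3<\delta$. Theorem 4.1 now yields $\theta_{\rm ker}\le10\,\theta$.

For the other bound consider the disjoint intervals $(i,i+2]\subset[1,\zeta]$ with $i$ odd. There are at least $\max(1,\zeta/5)$ of them, so one satisfies

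$$P_\infty(i<S\le i+2)\le\alpha_0:=\alpha\min(1,5/\zeta).$$

Let $\widetilde S=S$ on this event and $\widetilde S=\infty$ otherwise. For $\nu\in I=[i,i+1]$ we have $P_\nu(\widetilde S\le\nu+1)\ge1-\alpha-\delta\ge1/2$. Apply Lemma 4.2 to $\widetilde S$ with

$$a^2=2\log(1/\alpha_0),\qquad b^2=2\log2,\qquad d^2=2\log(20/\delta).$$

The resulting rule has $\delta_1\le\delta/20$ and $\alpha_1\le\alpha_0\delta/20\le\alpha\delta/(4\zeta)$. Thus (15) holds, and

$$\theta_{\rm ker}\le\Big(1+\frac{2d+b}{a-b}\Big)\theta.$$

Finally, $a\ge\sqrt2\,b$ and $\log(\zeta/\alpha)\le\log5+a^2/2$. The fraction is therefore at most $C\sqrt{\log(1/\delta)/\log(\zeta/\alpha)}$. Take the infimum over $\theta$. □

### 4.2. The loss of the matched kernel

**Theorem 4.3.** *Fix $\zeta\ge3$ and $\alpha,\delta\in(0,1/4]$. The following hold with constants $C$ depending only on these numbers.*

*(i) For every $m_0$ satisfying (M), $\theta_{\rm mat}\le C\theta_{\rm opt}^2$.*

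*(ii) If moreover $m_0$ has Lipschitz constant at most $L$ on $[0,1]$, where $L\ge2$, then $\theta_{\rm mat}\le C(\log L)^{1/4}\theta_{\rm opt}$.*

*(iii) For each $\varepsilon>0$ and all large $L$ there is an $m_0$ satisfying (M), with Lipschitz constant at most $L$ on $[0,1]$, such that*

$$\theta_{\rm mat}\ge(\log L)^{1/2-\varepsilon},\qquad\theta_{\rm opt}\le\theta_{\rm ker}\le(\log L)^{1/4+\varepsilon}.$$

*In particular (2) holds, and the exponent in (i) is best possible.*

*Proof.* (i) Let $S$ meet both error bounds at amplitude $\theta$, and put $\rho(v)=\int m_0(s)m_0(s+v)\,ds\ge0$. We begin with the usual second moment argument. The variable $R_2=\int_1^2\Lambda(\nu+1)\,d\nu$ satisfies $E_\infty[R_2\mathbf 1(S\le\zeta)]\ge3/4$. By the Cauchy–Schwarz inequality,

$$\frac94\le E_\infty R_2^2=2\int_0^1(1-v)e^{\theta^2\rho(v)}\,dv.$$

With $A_y=\{v\in[0,1]:\theta^2\rho(v)\ge y\}$, this gives

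$$\int_0^\infty e^y|A_y|\,dy=\int_0^1\big(e^{\theta^2\rho(v)}-1\big)dv\ge\frac58.$$

Hence some $y\ge1/4$ satisfies $|A_y|\ge e^{-2y}/4$. Otherwise the left side would be at most $e^{1/4}-1+1/4<5/8$. Fix such a $y$ and write $A=A_y$, a compact set.

Extend $B$ to the real line and consider the stationary process $Z(t)=\int_{t-1}^tm_0(s-t+1)\,dB(s)$. Put $\mu=E\max_{[0,\zeta]}Z$ and $\mu_A=E\max_{-A}Z$. With probability at least $1/2$, some $\hat t\in[0,\zeta]$ has $Z(\hat t)\ge\mu-2$. In that case $\max_{v-A}Z\ge\mu-2$ for all $v\in\hat t+A\subset[0,\zeta+1]$. By Fubini's theorem and stationarity,

$$(\zeta+1)\,P\Big(\max_{-A}Z\ge\mu-2\Big)\ge|A|/2.$$

Concentration now implies

$$\mu-\mu_A\le2+\sqrt{4y+2\log(8\zeta+8)}\le C\sqrt y.\tag{19}$$

In control, $\mathbb M_{K_0}$ is the conditional expectation of $Z$ given $\{B(s):s\ge0\}$. Its maximum therefore has mean at most $\mu$, and the limit $c=\mu+\sqrt{2\log(1/\alpha)}$ gives size at most $\alpha$. At amplitude $\theta'$ we have, for $v\in A$,

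$$\mathbb M_{K_0}(\nu+1-v)=Z(\nu+1-v)+\theta'\rho(v)\ge Z(\nu+1-v)+\theta'y/\theta^2.$$

By concentration, the miss probability is at most $\delta$ as soon as

$$\theta'y/\theta^2\ge c-\mu_A+\sqrt{2\log(1/\delta)}.$$

In view of (19) and $y\ge1/4$, this holds for $\theta'=C\theta^2$.

(ii) Using only $v=0$ in the last argument gives $\theta_{\rm mat}\le\mu+C$. For $|t-t'|\le1$ we have $E(Z(t)-Z(t'))^2\le3L^2|t-t'|$, and $Z$ has unit variance. Dudley's bound yields $\mu\le C\sqrt{\log L}$. By (i),

$$\theta_{\rm mat}/\theta_{\rm opt}\le C\sqrt{\theta_{\rm mat}}\le C(\log L)^{1/4}.$$

(iii) Take $m_0$ from (5) with $\eta<\min(\varepsilon,1/6)$ and $n=[(\log L)^{3/2}]$. Its Lipschitz constant is at most $\sqrt2\pi kn^{3/2}Q^k$. The logarithm of this number is $O(k\log n)=o(\log L)$.

Let $S=S(K_0,c)$ have size at most $\alpha$, and let $\theta\le\sqrt k$. By Theorem 3.2,

$$P_1(S\le2)\le P_\infty(S\le1)+P_1(T\ge c)\le2\alpha+o(1).$$

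For large $L$ this is less than $1-\delta$. Therefore $\theta_{\rm mat}\ge\sqrt k$, which has order $(\log L)^{1/2-3\eta/4}$.

Now take the triangular kernel $K(z)=(2-|z|)_+$, with a limit $c=c(\alpha,\zeta)$ giving size at most $\alpha$. Under $P_\nu$, the variable $\mathbb M_K(\nu+1)$ is normal with variance at most $8/3$ and mean at least $\theta\int_0^1m_0$. By (8), $\theta_{\rm ker}\le C\sqrt{n/k}$, which has order $(\log L)^{1/4+3\eta/4}$. □

**Remark 4.1.** The lower bound in (iii) holds for every control limit, so it is not caused by conservative calibration. By Theorem 4.2, adding the spike to the matched kernel lowers the required amplitude in this example from $(\log L)^{1/2-\varepsilon}$ or more to $O((\log L)^{1/4+\varepsilon})$. Yet the output of the spike is asymptotically unaffected by the drift.

## 5. Conclusions

For a known non-negative Lipschitz alternative and error probabilities at most $1/4$, Steland's charts come within a universal factor of all stopping rules in the limit model. As the false alarm rate vanishes at a fixed miss probability, they are fully efficient, uniformly in the alternative. The matched kernel may instead require almost the square of the optimal amplitude, and up to a constant it never requires more.

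The results concern the limit $h\to\infty$ with kernel and alternative fixed. The spike in (4) is very narrow and the loss in (2) grows slowly, so we make no claim about moderate samples. For particular non-Gaussian errors, nonlinear rules may gain more than (1) allows. We have not determined the best constant in (1), nor whether a uniformly efficient kernel can be chosen as smooth as $m_0$.
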